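# Deterministic Quantitative Group Testing with Capped Results: Removing the Polylogarithmic Overhead

Claude

*Autonomous unpublished manuscript*

## Abstract

In capped Quantitative Group Testing, a hidden set $K$ of at most $k$ out of $n$ elements has to be recovered from non-adaptive queries $Q$, each returning $\min\{|Q\cap K|,\alpha\}$. Kowalski and Pajak solved this problem in polynomial time with a number of queries that is a polylogarithmic factor above the optimum. We give deterministic polynomial-time construction and decoding algorithms that recover every $K$ from
$$O\big(k\log_k n+(k/\alpha)^2\min\{\log n,\ \log_k^2 n\}\big)$$
queries. For $k=n^\theta$ with fixed $0<\theta<1$, this is $O(k+k^2/\alpha^2)$, which is optimal up to a constant factor for every cap $\alpha\ge k^2/n$. The bound is also optimal whenever $\alpha\ge\sqrt{k\log k}$ and $k\le n^{1-\varepsilon}$, however large $n$ is. With an additional existential bound, we determine the order of the query complexity for all caps and all $k\ge n^\varepsilon$. The main tool is a sparse algebraic code whose decoder treats saturated queries as erasures and confines their effect to a short, known list of elements.

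## 1 Introduction

Group Testing [Dor] asks to learn an unknown subset $K$ of a domain $N$, where $|N|=n$ and $|K|\le k$. A query is a set $Q\subseteq N$, and its result, or feedback, depends on $Q\cap K$. In the classical variant the feedback says whether the intersection is empty. In the quantitative variant, also called coin weighing, it gives the size of the intersection. The *capped feedback*
$$\mathcal F_\alpha(Q\cap K)=\min\{|Q\cap K|,\alpha\}$$
contains these two as the cases $\alpha=1$ and $\alpha=k$. We consider non-adaptive solutions that are correct for every $K$.

Kowalski and Pajak [KP21] (see also [KP22]) gave polynomial-time construction and decoding algorithms with
$$O\Big(\min\Big\{\frac{k^2}{\alpha^2}\log^3n,\ \frac n\alpha\operatorname{polylog}n\Big\}+k\operatorname{polylog}n\Big)$$
queries. To our knowledge, this is the best constructive bound for general caps. Their decoder isolates one unknown element at a time and reads its identifier at one bit per query, although a result could carry $\log(\alpha+1)$ bits. To use that capacity, a query must meet $K$ in many elements, and such queries are the ones an adversary can saturate. We show how to use them nevertheless.

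### 1.1 Our results

Throughout, $2\le k\le n$, $1\le\alpha\le k$, logarithms are binary, and
$$r=\frac k\alpha,\qquad \nu=\frac{\log n}{\log k},\qquad \lambda=\min\{\log n,\ \nu^2\}.$$
Note that $1\le\nu\le\lambda$. Let $m^*$ be the least number of queries that solve the problem, regardless of running time.

| Range | Constructive, [KP21] | Constructive, Theorem 1 | Optimum $m^*$ |
|---|---|---|---|
| $\alpha\ge\sqrt{k\log k}$ | $k\operatorname{polylog}n$ | $O(k\nu)$ | $\Theta(k\nu)$ |
| $n^\varepsilon\le k\le\sqrt{n\alpha}$ | $k\operatorname{polylog}n+O(r^2\log^3n)$ | $O(k+r^2)$ | $\Theta(k+r^2)$ |
| $k\le\sqrt{n\alpha}$ | $k\operatorname{polylog}n+O(r^2\log^3n)$ | $O(k\nu+r^2\lambda)$ | $\Omega(k\nu+r^2\nu)$ |
| $k>\sqrt{n\alpha}$ | $(k+\frac n\alpha)\operatorname{polylog}n$ | $O(k)+\frac n\alpha\operatorname{polylog}n$ | $\Theta(k+\frac n\alpha)$ |

*Table 1. Numbers of queries for $k\le n^{1-\varepsilon}$, with $\varepsilon>0$ fixed. The last column is derived in Section 7.*

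**Main result: polynomial-time construction and decoding.**

**Theorem 1.** *For all $n,k,\alpha$, a deterministic polynomial-time algorithm constructs*
$$m=O(k\nu+r^2\lambda)$$
*non-adaptive queries that solve Group Testing under $\mathcal F_\alpha$, with deterministic polynomial-time decoding. If $k\le n^{1-\varepsilon}$ for a fixed $\varepsilon>0$, the same holds with $m=O(k\nu+\frac n\alpha\operatorname{polylog}n)$.*

For example, if $k=n^\theta$ with fixed $0<\theta\le1/2$, the number of queries has the optimal order $k+k^2/\alpha^2$ for *every* cap. Counters that stop at $\sqrt k$ then lose only a constant factor against exact counters with unlimited computation.

**Lower bound.** We measure optimality against the following bound. For fixed $k,\alpha$ and $n\to\infty$ it is known [DV, DRDL]. We need it uniformly in all three parameters, so we include a proof, which adapts an argument of Füredi [Für].

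**Theorem 2.** $\displaystyle m^*=\Omega\Big(\frac{k\log(2n/k)}{\log(\alpha+1)}+\min\Big\{\frac n\alpha,\ r^2\,\frac{\log(2n/\alpha)}{\log(2r)}\Big\}\Big).$

**Existential result.** The next theorem improves the existential bound $O((k+n/\alpha)\log n)$ of [KP21], and settles the order of $m^*$ whenever $n$ is polynomial in $k$.

**Theorem 3.** *For all $n,k,\alpha$,*
$$m^*=O\Big(\frac{k\log(2n/k)}{\log(\alpha+1)}+\min\Big\{\frac n\alpha,\ r^2\lambda\Big\}\Big).$$
*Consequently, for fixed $\varepsilon>0$, all $n^\varepsilon\le k\le n$ and all $\alpha$,*
$$m^*=\Theta\Big(\frac{k\log(2n/k)}{\log(\alpha+1)}+\min\Big\{\frac n\alpha,\ \frac{k^2}{\alpha^2}\Big\}\Big).$$

**Document structure.** Section 2 reviews earlier work and Section 3 fixes the model. Section 4 states our tools and derives Theorem 1, and Section 5 constructs the tools. Sections 6 and 7 prove Theorems 2 and 3. Section 8 lists what remains open.

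## 2 Previous and related work

For $\alpha=1$, explicit solutions have length $O(k^2\log_k^2n)$ [KS] or $O(k^2\log n)$ [PR]. For $\alpha=k$, solutions of the optimal length $O(k\log(2n/k)/\log k)$ exist [GK], and parity checks of BCH codes give an explicit one of length $O(k\log n)$. Efficient algorithms that save a logarithmic factor were given for adaptive queries [Bsh], and for random hidden sets with a small probability of error [HM].

Saturated feedback also appears in the theory of superimposed codes. The survey [DRDL] gives bounds on the rate. It also gives Reed–Solomon codes in which every element has an unsaturated query, a condition that is necessary for decoding but not sufficient. Klonowski, Kowalski and Pajak [KKP] show that $O(\min\{n/\alpha,r^2\log n\})$ queries exist for $\alpha>18\log k$, under the much stronger feedback that lists the elements of each small intersection. Cheraghchi, Gabrys and Milenkovic [CGM] allow integer weights in queries and save a factor of about $\log\alpha/\log\log\alpha$ over [PR].

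We use several ideas from earlier papers.

- The plan of reducing to $O(r)$ unknown elements and finishing with a superimposed code is that of [KP21]. Lemma 2 is their Strong Selector under Interference, used without identifiers.
- Lemma 1 is standard expander decoding [SS, INR].
- Lemma 4 merges rows of an expander and adds a query to detect overload, as in [CGM].
- The first step of Section 5.1 comes from data structures for polynomial evaluation. It uses Kronecker substitution as in Kedlaya and Umans [KU], and the curves through subfield points of Bhargava, Ghosh, Kumar and Mohapatra [BGKM]. Rerouting along lines is familiar from batch codes [IKOS].
- Theorem 5(c) uses random polynomials in the spirit of [Buk], with a dimension argument in the spirit of [HS].

## 3 The model and the problem

Let $N=\{1,\dots,n\}$. A sequence $Q_1,\dots,Q_m\subseteq N$ *solves Group Testing* if the vector $(\mathcal F_\alpha(Q_i\cap K))_{i\le m}$ determines $K$ among all sets of size at most $k$. A query is *saturated* if its result is $\alpha$. The result of any other query is exact.

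An object is *explicit* if it can be computed deterministically in time $\operatorname{poly}(n)$. The decoder has access to the queries and to the tables built with them. Implicit constants may depend on parameters declared to be fixed.

Our decoders maintain a set $U\subseteq N$ of *undecided* elements and always know $K\setminus U$ exactly. They start with $U=N$ and finish when $U=\emptyset$. From an exact value $|Q\cap K|$ they can therefore compute $|Q\cap K\cap U|$. The queries never depend on $U$.

## 4 Polynomial-time constructions and decoding

### 4.1 Combinatorial tools

**Sieves.** Our main tool is a sequence of queries that leaves not many more than $r$ elements undecided. We call it a *sieve* and construct it in Section 5.1.

**Theorem 4.** *Fix $\delta\in(0,1)$ and $C\ge1$. Let $\kappa$ be an integer with $k\le\kappa\le n^2$, $\log n\le\kappa^C$ and $\kappa^\delta r\le\kappa$. There is an explicit sequence of $O(\kappa\log_\kappa n)$ queries from whose results under $\mathcal F_\alpha$ one can compute, in time $\operatorname{poly}(\kappa)$, a set $U$ with $|U|\le\kappa^\delta r$ together with the set $K\setminus U$.*

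**Lossless families.** Consider functions $\phi_1,\dots,\phi_D:N\to[B]$. Their *cells* are the $DB$ sets $\phi_i^{-1}(y)$, indexed by the pairs $(i,y)$. The family is *$(s,\epsilon)$-lossless* if
$$\sum_{i=1}^D|\phi_i(S)|\ge(1-\epsilon)D|S|\qquad\text{whenever }|S|\le s.$$
Composing every member of an $(s,\epsilon)$-lossless family with every member of an $(s,\epsilon')$-lossless family on its range gives an $(s,\epsilon+\epsilon')$-lossless family. Section 5.2 proves the following.

**Theorem 5.** *Let $2\le s\le n$.*

*(a) For $B\ge2^{16}s$ there is an $(s,1/8)$-lossless family with $D=O\big(1+\frac{\log(2n/s)}{\log(B/s)}\big)$. It can be found deterministically in time $n^{O(s)}\operatorname{poly}(B)$.*

*(b) For fixed $\delta>0$ there is an explicit $(s,1/4)$-lossless family with $D\le\Lambda\log n$ and $B\le\Lambda s^{1+\delta}$, where $\Lambda=(2+\log s+\log\log n)^{O(1)}$.*

*(c) There is an absolute constant $c_0\in(0,1)$ such that for $s\le\log^{c_0}n$ there is an explicit $(s,1/4)$-lossless family with $D=O(\log n)$ and $B=O(s)$.*

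If $s>n$ is called for below, we use the identity map alone.

**Separating families.** A family is *$\rho$-separating* if any two elements share at most $D/\rho$ cells. This is a code of relative distance at least $1-1/\rho$. Let $2\le\rho\le4n$ be an integer. Porat and Rothschild [PR] construct such a code explicitly with $B=O(\rho)$ and $D=O(\rho\log n)$. Alternatively, following [KS], put $u=\lceil\log_\rho n\rceil$ and evaluate polynomials of degree less than $u$ over a prime field of size between $\rho u$ and $2\rho u$. The better of the two families has
$$O\big(\rho^2\min\{\log n,\lceil\log_\rho n\rceil^2\}\big)\tag{1}$$
cells.

### 4.2 Construction of queries, decoding and analysis

**Algorithm constructing queries.** The sequence has two parts.

1. If $4k>\log^{c_0}n$, take a sieve followed by the cells of a lossless family (Lemma 3). Otherwise take the halving sequence of Lemma 4.
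2. Append the cells of a $\lceil4r\rceil$-separating family (Lemma 2).

**Decoding algorithm.** The first part brings $|U|$ down to at most $2r$, and the second part decides the remaining elements one by one. Lossless families are always decoded as follows.

**Lemma 1.** *Take an $(s,1/4)$-lossless family of $D$ functions. Suppose the decoder knows $|Q\cap K|$ for all cells $Q$ except at most $\gamma D$ erased ones. If $|U|\le s$, or if $2(|K\cap U|+\gamma)\le s$, then it can reach $|U|\le2\gamma$ in polynomial time.*

*Proof.* Suppose $|U|\le s$. The $D|U|$ incidences between $U$ and the cells involve at least $3D|U|/4$ cells. Hence at least $D|U|/2$ cells contain exactly one element of $U$. While $|U|>2\gamma$, one of these cells is not erased. Its value $|Q\cap K\cap U|$ decides that element, and we repeat.

Under the other hypothesis, first discard from $U$ every element of a non-erased cell with $|Q\cap K\cap U|=0$. These elements are not in $K$. The survivors occupy at most $(|K\cap U|+\gamma)D\le sD/2$ cells, whereas any $s$ elements occupy at least $3sD/4$. So fewer than $s$ survive, and the first case applies. ∎

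**Lemma 2.** *There is an explicit sequence of $O\big(r^2\lambda+k\log(2n/k)/\log k\big)$ queries that takes the decoder, in polynomial time, from any $U$ with $|U|\le2r$ to $U=\emptyset$.*

*Proof.* Query all cells of a $\rho$-separating family with $\rho=\lceil4r\rceil$. Let $x\in U$. Of the $D$ cells containing $x$, at most $|U|D/\rho\le D/2$ contain another element of $U$. At most $kD/(\rho\alpha)\le D/4$ contain $\alpha$ or more elements of $K\setminus U$. So the decoder can find a cell $Q$ with $Q\cap U=\{x\}$ and $|Q\cap(K\setminus U)|<\alpha$. Its result exceeds $|Q\cap(K\setminus U)|$ exactly when $x\in K$.

If $r\ge k^{1/3}$, then (1) is $O(r^2\lambda)$. Otherwise it is $O(k^{2/3}\log n)$. This is $O(k\log(2n/k)/\log k)$, because $\log n\le2\log k\cdot\log(2n/k)$. ∎

**Lemma 3.** *Fix $\eta\in(0,1]$ and $C\ge1$, and let $\log n\le k^C$. There is an explicit sequence that takes the decoder, in polynomial time, from $U=N$ to $|U|\le2r$. Its length is $O(k\nu)$ if $\alpha\ge k^\eta$, and $O(k^{1+\eta}\nu)$ otherwise. With $\frac n\alpha\operatorname{polylog}n$ more queries, the decoder reaches $U=\emptyset$.*

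*Proof.* Put $\delta=\eta/4$. If $\alpha\ge k^\eta$, let $\kappa=k$, so that $\kappa^\delta r\le k^{1-3\delta}$. Otherwise let $\kappa=\lceil k^{1+2\delta}\rceil$. Then $\kappa^\delta r\le\kappa^\delta k\le\kappa$, since $(1+2\delta)(1-\delta)\ge1$. In both cases Theorem 4 applies. It uses $O(\kappa\nu)$ queries and leaves $|U|\le s:=\lceil\kappa^\delta r\rceil$.

Next, query all cells of the family from Theorem 5(b). Since $\log\log n=O(\log k)$, there are $s^{1+\delta}\nu\operatorname{polylog}k$ cells. Here $s^{1+\delta}$ is $O(k^{1-2\delta})$ in the first case and $O(k^{1+7\delta/2})$ in the second, so the length is as claimed. The cells of one function are disjoint, so at most $r$ of them are saturated. Lemma 1 with $\gamma=r$ gives $|U|\le2r$.

For the last statement, cut each cell into as few pieces of size at most $\alpha$ as possible, and query the pieces instead. This adds at most $Dn/\alpha$ queries. All their results are exact, so Lemma 1 applies with $\gamma=0$. ∎

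**Halving for small values of $k$.** The sieve needs $\log n\le\operatorname{poly}(k)$. For smaller $k$, Theorem 5(c) provides lossless families of optimal size, and we use them directly.

**Lemma 4.** *Let $L\ge1$. Suppose that for each $4\le s\le4k$ we are given an $(s,1/4)$-lossless family with $B=O(s)$ and $D=O(L+\log(4k/s))$. Then $O(kL/\log(\alpha+1))$ queries take the decoder from $U=N$ to $|U|\le2r$. Construction and decoding take time $2^{O(\sqrt\alpha)}\operatorname{poly}(n,L)$.*

*Proof.* Let $g=\lceil\sqrt\alpha\rceil+1$. We need a $0/1$ matrix $A$ with $g$ columns and $O(g/\log g)$ rows that is injective on nonnegative integer vectors of sum at most $8g$. Such matrices are known [GK], and we recall the argument.

There are $2^{O(g)}$ nonzero differences of such vectors. Only $2^{O(\sqrt g\log g)}$ of them have at most $\sqrt g$ nonzero entries, and a random row is orthogonal to each of these with probability at most $1/2$. For every other difference the probability is at most $g^{-1/4}$. This follows from the Littlewood–Offord bound $\binom{j}{\lfloor j/2\rfloor}2^{-j}\le j^{-1/2}$ for $j$ nonzero entries [Erd]. Choosing rows greedily for each of the two classes gives $A$ in time $2^{O(g)}$.

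There is one phase for each $\ell=k,k/2,k/4,\dots$ with $\ell>8rg$. It uses the family with $s=\lceil4\ell\rceil$. Split the cells of each function into $O(\ell/g)$ groups of $g$ cells, padding with empty cells. For each group, query the union of its cells and the unions selected by the rows of $A$.

Assume that $|K\cap U|\le\ell$ before the phase, as is true initially. Call a group *readable* if its union is unsaturated and contains at most $8g$ elements of $K\cap U$. The decoder can check both conditions. All results in a readable group are exact. After subtracting $K\setminus U$ and inverting $A$ by exhaustive search, the decoder knows the count of each of its cells.

For each function, at most $r+\ell/(8g)$ groups are unreadable, and they contain at most $rg+\ell/8\le\ell/4$ cells. Lemma 1 with $\gamma=\ell/4$ gives $|U|\le\ell/2$, which maintains the assumption.

After all phases, $|K\cap U|\le\ell_*:=\min\{k,8rg\}$. We have $\ell_*\ge r$ and $\ell_*=\Theta(k/\sqrt\alpha)$. Query all cells of the family with $s=\lceil4\ell_*\rceil$, and apply Lemma 1 with $\gamma=r$. The total length is
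$$O\Big(\sum_{j\ge0}\frac{k}{2^j}\cdot\frac{L+j}{\log g}+\frac k{\sqrt\alpha}(L+\log\alpha)\Big)=O\Big(\frac{kL}{\log(\alpha+1)}\Big).\qquad∎$$

*Proof of Theorem 1.* If $4k>\log^{c_0}n$, then $\log n\le k^{3/c_0}$, and we use Lemma 3 with $\eta=1/3$. Otherwise we use Lemma 4 with $L=\log n$ and the families of Theorem 5(c). This takes polynomial time because $\alpha\le\log n$.

In either case the length is $O(k\nu)$ if $\alpha\ge k^{1/3}$. If $\alpha<k^{1/3}$, it is $O(k^{4/3}\nu)=O(r^2\lambda)$. Lemma 2 completes the decoding within the same bound.

Now let $k\le n^{1-\varepsilon}$. If $k^2\le n\alpha$, then $r^2\lambda\le\frac n\alpha\log n$, so the second bound follows from the first. Otherwise $k>\sqrt n$, and we use the last statement of Lemma 3 with $\eta=\varepsilon/2$. For $\alpha\ge k^\eta$ this is the claimed bound. For $\alpha<k^\eta$ we have $\alpha k^{1+\eta}\le k^{1+\varepsilon}\le n$, so $k^{1+\eta}\nu\le\frac n\alpha\log n$. ∎

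## 5 Constructions of combinatorial tools

### 5.1 Polynomial-time construction of sieves

We prove Theorem 4. Each element receives a sparse codeword over a prime field, and the queries measure the sum of the codewords of $K$. Sparsity ensures that saturation erases few coordinates of this sum. We then show that few erased coordinates leave few elements undecided.

**Parameters.** Fix an integer $t>6(C+1)/\delta$. Let $a$ be the least multiple of $t+1$ with $\kappa^a\ge n^{2t}$. Put
$$b=\lceil(2\kappa a)^{1/t}\rceil,\qquad d=2tb,$$
and choose a prime $p$ with $(t+1)d<p\le2(t+1)d$. Then $a=O(\log_\kappa n)=O(\kappa^C)$ and $p^t=O(\kappa a)$. By the choice of $t$,
$$p^6\le\kappa^\delta\tag{2}$$
unless $\kappa$ is bounded by a constant. In that case $n$ is bounded too and singleton queries suffice, so we assume (2).

We have $n^2\le p^a\le\kappa^a=\operatorname{poly}(n)$. There are at least $p^a/(2a)\ge p^{a/2}\ge n$ monic irreducible polynomials of degree $a$ over $\mathbb F_p$. By exhaustive search, give each $x\in N$ its own such polynomial $f_x$, a root $\xi_x\in\mathbb F_{p^a}$ of $f_x$, and the point
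$$z_x=(\xi_x,\xi_x^{b},\dots,\xi_x^{b^{t-1}}).$$
Let $\operatorname{Tr}$ be the trace from $\mathbb F_{p^a}$ to $\mathbb F_p$. By a *plane* we mean one of the $p^{t-2}$ copies of $\mathbb F_p^2$ in $\mathbb F_p^t$ obtained by fixing the last $t-2$ coordinates.

**Sparse codewords.**

**Claim 1.** *For each $x$ one can compute in polynomial time a function $w_x:\mathbb F_p^t\to\mathbb F_p$ with at most $ad^3$ nonzero values, at most one in each plane, such that*
$$\operatorname{Tr}F(z_x)=\sum_{v\in\mathbb F_p^t}w_x(v)F(v)\tag{3}$$
*for every $F\in\mathbb F_p[X_1,\dots,X_t]$ of total degree less than $d$.*

*Proof.* All points and coefficients chosen below are independent of $F$.

Let $\mathbb F(\theta)$ be an extension of degree $j$ of a field $\mathbb F\supseteq\mathbb F_p$ with $|\mathbb F|\ge jd$. Any $z\in\mathbb F(\theta)^t$ equals $\psi(\theta)$ for a tuple $\psi$ of polynomials over $\mathbb F$ of degree less than $j$. The polynomial $F(\psi(T))$ has degree less than $jd$. Interpolating it at $jd$ nodes $y\in\mathbb F$ expresses $F(z)$ as a linear combination of the values of $F$ at the points $\psi(y)\in\mathbb F^t$.

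Apply this first to $\mathbb F_{p^a}$ over $\mathbb F_{p^{t+1}}$, which is allowed because $p^{t+1}\ge ad$. Then apply it to each resulting point, for $\mathbb F_{p^{t+1}}$ over $\mathbb F_p$, which is allowed because $p>(t+1)d$. This writes $F(z_x)$ as an $\mathbb F_{p^a}$-linear combination of $ad^2$ values $F(v)$ with $v\in\mathbb F_p^t$. These values lie in $\mathbb F_p$. Taking traces therefore writes $\operatorname{Tr}F(z_x)$ as an $\mathbb F_p$-linear combination of the same values.

It remains to move the points into distinct planes. We replace them one at a time, each by $d$ new points. When treating $v$, call a plane *busy* if it contains $v$ or an earlier new point. There are at most $ad^3$ busy planes, containing at most $ap^5$ points. By (2), $p^t\ge2\kappa a>ap^6$, so this number is less than $p^{t-1}$.

At least $p^{t-1}$ lines pass through $v$, and they are disjoint apart from $v$. Hence one of them meets the busy planes only at $v$. It is not contained in the plane of $v$, so its points lie in distinct planes. On this line $F$ has degree less than $d$, so $F(v)$ is an $\mathbb F_p$-linear combination of the values at $d$ other points of the line. These are the new points. ∎

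**Construction of the queries.** In each plane we have one query $Q_v$ for each of its $p^2$ points $v$, and one query $Q_J$ for each of its $p^2$ non-vertical lines $J$. The total number of queries is $2p^t=O(\kappa\log_\kappa n)$.

If $w_x$ vanishes on a plane, then $x$ joins none of its queries. Otherwise $w_x$ has a single nonzero value $c\in\{1,\dots,p-1\}$ there, say at $v_0$. We put $x$ in the queries of the $c$ lines through $v_0$ with slopes $1,\dots,c$. We also put it in the queries of all points of these lines *other than* $v_0$.

For every point $v$ of the plane,
$$\#\{J\ni v:\ x\in Q_J\}-\mathbf 1[x\in Q_v]=w_x(v).$$
Indeed, the left side is $c-0$ at $v_0$, it is $1-1$ at the other points of the chosen lines, and it is $0$ elsewhere. Summing over $x\in K$ gives
$$\sigma(v):=\sum_{x\in K}w_x(v)\equiv\sum_{J\ni v}|Q_J\cap K|-|Q_v\cap K|\pmod p.\tag{4}$$

Let $E$ be the union of the planes that have a saturated query. The decoder knows $E$, and by (4) it knows $\sigma$ outside $E$. A plane in $E$ is used by at least $\alpha$ elements of $K$, and each element uses at most $ad^3$ planes. Therefore
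$$|E|\le p^2\cdot\frac{k\,ad^3}{\alpha}\le ap^5r\le a\kappa^\delta r\le a\kappa<b^t.\tag{5}$$

**Decoding with erasures.** Let $\mathcal P$ be the space of polynomials in $\mathbb F_p[X_1,\dots,X_t]$ of degree less than $b$ in each variable. The substitution
$$\widehat R(T)=R(T,T^b,\dots,T^{b^{t-1}})$$
is a linear bijection from $\mathcal P$ onto the univariate polynomials of degree less than $b^t$. It satisfies $R(z_x)=\widehat R(\xi_x)$.

Let $I\subseteq\mathcal P$ be the subspace of polynomials that vanish on $E$. By (5), $\dim I\ge b^t-|E|>0$. The decoder computes a basis of $I$ and the greatest common divisor $G$ of the polynomials $\widehat R$, for $R$ in this basis. It sets
$$U=\{x\in N:\ f_x\text{ divides }G\}.$$

**Claim 2.** $|U|\le|E|/a\le\kappa^\delta r$.

*Proof.* For every $R\in I$, the polynomial $\widehat R$ is a multiple of $G$ of degree less than $b^t$. Thus $b^t-|E|\le\dim I\le b^t-\deg G$, so $\deg G\le|E|$. The $f_x$ are distinct irreducible polynomials of degree $a$, so $a|U|\le\deg G$. Now use (5). ∎

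**Claim 3.** *The decoder can compute $K\setminus U$.*

*Proof.* Take $R$ in the basis of $I$ and $0\le j<2ka$. Since $2ka\le b^t$, there is a monomial $F_j\in\mathcal P$ with $\widehat F_j=T^j$. The product $RF_j$ has total degree less than $d$ and vanishes on $E$. By (3),
$$\sum_{v\notin E}\sigma(v)R(v)F_j(v)=\sum_{x\in K}\operatorname{Tr}\big(\widehat R(\xi_x)\xi_x^j\big)=\sum_{x\in K}\sum_{i=0}^{a-1}\widehat R(\xi_x)^{p^i}\big(\xi_x^{p^i}\big)^j.$$
The decoder can evaluate the left side.

As a sequence in $j\ge0$, the right side is a linear combination of geometric sequences with pairwise distinct nonzero ratios $\xi_x^{p^i}$. Its minimal polynomial is therefore the product of the $f_x$ over those $x\in K$ with $f_x\nmid\widehat R$. This product has degree at most $ka$, so the Berlekamp–Massey algorithm finds it from the $2ka$ known terms. Factoring it reveals the set $\{x\in K: f_x\nmid\widehat R\}$. The union of these sets over the basis is $\{x\in K:f_x\nmid G\}=K\setminus U$. ∎

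The decoder uses linear algebra in dimension at most $p^t$, Berlekamp's deterministic factoring algorithm over $\mathbb F_p$, and lookups in the sorted table of the $f_x$. All of this takes time $\operatorname{poly}(\kappa)$, which proves Theorem 4. ∎

### 5.2 Constructions of lossless families

*Proof of Theorem 5(a).* Choose the functions uniformly at random. Expose their values on a set $S$ of size $j\le s$ one by one. Each value repeats an earlier value of the same function with conditional probability at most $j/B$. The set violates the definition only if there are more than $Dj/8$ repeats. This has probability at most
$$2^{Dj}(j/B)^{Dj/8}\le(j/B)^{Dj/16}.$$
So the expected number of violating sets is at most $\sum_{j=1}^s\big[(en/j)(j/B)^{D/16}\big]^j$. For $D\ge16$ the bracket is nondecreasing in $j$. For a suitable $D$ of the stated order it is at most $1/4$ at $j=s$. The expectation is then less than $1$.

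The method of conditional expectations finds the family in the stated time. Indeed, for each $S$ the conditional distribution of the number of repeats can be computed by dynamic programming. ∎

*Proof of Theorem 5(b).* We use the following theorem of Guruswami, Umans and Vadhan [GUV, Theorem 3.3]. For a power of two $q$ and positive integers $b,h,u$, there are $q$ functions $\phi_i:\mathbb F_q^b\to\mathbb F_q^u$, computable in time $\operatorname{poly}(b,u,\log h,\log q)$, such that
$$\sum_i|\phi_i(S)|\ge\big(q-(b-1)(h-1)u\big)|S|\qquad\text{for }|S|\le h^u.$$
We take $8bhu\le q\le16bhu$, which makes the family $(h^u,1/8)$-lossless.

Let $\mu=2+\log s+\log\log n$. First choose $b=\lceil\log n\rceil$, $h=2$ and $u=\lceil\log s\rceil$. This gives $O(\mu\log n)$ functions on $N$ whose values have $b'=O(\mu^2)$ bits.

On these values use a second family, with $b=b'$, $h=\lceil(16b'\mu)^{1/\delta}\rceil$ and $u=\lceil\log_hs\rceil\le\mu$. It has $q\le h^{1+\delta}=\mu^{O(1)}$ functions, and its range has size $q^u\le(sh)^{1+\delta}$. The composition has the required parameters. ∎

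*Proof of Theorem 5(c).* Take a prime $p$ between $n^{1/s}$ and $4n^{1/s}$, and embed $N$ in $\mathbb F_p^s$. It suffices to find an $(s,1/8)$-lossless family of $8s$ functions $\mathbb F_p^s\to\mathbb F_p$. We then compose it with the family of part (a) on the domain $\mathbb F_p$, with $B=2^{16}s$. That family is found in time $p^{O(s)}=\operatorname{poly}(n)$, and the composition has $O(s\log p)=O(\log n)$ members.

We choose $c_0$ so small that all quantities of size $2^{\operatorname{poly}(s)}$ below are less than $n^{1/s}$. This is possible because $2\le s\le\log^{c_0}n$.

For $y=1,\dots,s^3$, let $\pi_y(X)=\sum_{l=1}^sX_ly^{l-1}$. Two distinct points have the same image for fewer than $s$ values of $y$. So for every set $S$ of at most $s$ points, some $\pi_y$ is injective on $S$. Consequently the $s^4$ polynomials $\pi_y^{\,l}$, $0\le l<s$, span all functions on $S$. Let each $\phi_i$ be a linear combination of these polynomials. The family is then described by a vector $\mathbf c\in\mathbb F_p^W$, where $W=8s^5$.

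Suppose the family given by $\mathbf c$ fails on $S=\{x_1,\dots,x_j\}$. Then there are $sj+1$ equations $\phi_i(x_u)=\phi_i(x_v)$ with $u<v$ and with distinct pairs $(i,v)$. They are linearly independent as equations in the values $\phi_i(x_v)$. By the spanning property, they are also independent as equations in $\mathbf c$.

Write them as $M_1\mathbf c_1+M_2\mathbf c_2=0$, where $\mathbf c_1$ consists of $sj+1$ coordinates of $\mathbf c$ and $M_1$ is invertible. The entries of $M_1$ and $M_2$ are polynomials of degree less than $s$ in the $sj$ coordinates of the points. With $\mathbf w=\mathbf c_2/\det M_1$,
$$(\mathbf c_1,\mathbf c_2)=\big(-\operatorname{adj}(M_1)M_2\mathbf w,\ \det(M_1)\mathbf w\big).$$
Thus $\mathbf c$ lies in the image of a polynomial map $\Psi$ of degree at most $W$, in $sj+(W-sj-1)=W-1$ variables. The map depends only on $j$, the triples $(i,u,v)$ and the choice of coordinates. So we can list all $2^{\operatorname{poly}(s)}$ possible maps.

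For each $\Psi$ there is a nonzero polynomial $P_\Psi$ in $W$ variables, of degree less than $Z=W^{2W}$ in each, with $P_\Psi\circ\Psi=0$. Indeed, this identity is a homogeneous linear system with $Z^W$ unknowns and at most $(W^2Z)^{W-1}<Z^W$ equations. We solve it by Gaussian elimination.

The product of all $P_\Psi$ is a nonzero polynomial of degree $\Delta\le2^{\operatorname{poly}(s)}<p$, and it vanishes at every failing $\mathbf c$. It does not vanish on the whole grid $\{0,\dots,\Delta\}^W$. Searching this grid gives a lossless family in polynomial time. ∎

## 6 Lower bound

*Proof of Theorem 2.* Suppose $m$ queries solve the problem. There are at least $\max\{2^k,(n/k)^k\}\ge(2n/k)^{k/2}$ hidden sets and at most $(\alpha+1)^m$ feedback vectors. This gives the first term.

Hidden sets of size one produce $0/1$ results, so $m\ge\log n$. This gives the second term when $r<8$. Assume now that $r\ge8$.

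Let $A_x\subseteq[m]$ index the queries containing $x$, and put $\tau=\lfloor16m/r^2\rfloor+1$. A nonempty set $T\subseteq[m]$ is *rare* if $T\subseteq A_y$ for at most $\alpha$ elements $y$. An element $x$ is *common* if $A_x$ has no rare subset of size at most $\tau$.

**Claim.** *Fewer than $j=\lceil k/2\rceil$ elements are common.*

Suppose $x_1,\dots,x_j$ are common. Let $A'_i$ consist of the queries in $A_{x_i}$ that contain fewer than $\alpha$ of $x_1,\dots,x_{i-1}$. A query belongs to at most $\alpha$ of the sets $A'_i$, so some $i$ has $|A'_i|\le\alpha m/j\le2m/r$.

Split this $A'_i$ into at most $\lceil2m/(r\tau)\rceil\le\lceil r/8\rceil\le r/4$ parts of size at most $\tau$. No part is rare. Hence for each part we can pick $\alpha$ elements other than $x_i$ that lie in all of its queries. Let $K$ consist of the picked elements and $x_1,\dots,x_{i-1}$. Then $x_i\notin K$ and $|K|\le3k/4\le k-1$. Every query containing $x_i$ is saturated by $K$, so $K$ and $K\cup\{x_i\}$ have the same feedback. This contradiction proves the claim.

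So at least $n/2$ of the sets $A_x$ contain a rare set of size at most $\tau$, and
$$\frac n2\le\alpha\sum_{i=1}^{\tau}\binom mi.$$
If $\tau=1$, then $m\ge n/(2\alpha)$. Otherwise $\tau\le32m/r^2\le m$, and the sum is at most $(em/\tau)^\tau\le r^{2\tau}$. In that case
$$m\ge\frac{r^2\log(n/2\alpha)}{64\log r}.$$
Since $n/\alpha\ge r\ge8$, the second term follows. ∎

## 7 Existential upper bound

*Proof of Theorem 3.* Apply Lemma 4 with $L=\log(2n/k)$ and the families of Theorem 5(a) with $B=2^{16}s$. This uses $O(k\log(2n/k)/\log(\alpha+1))$ queries and leaves $|U|\le2r$. Finishing with Lemma 2 gives the bound with $r^2\lambda$.

For the bound with $n/\alpha$, finish instead with the family of Theorem 5(a) for
$$s=\lceil2r\rceil,\qquad B=\big\lceil2^{16}s\,(n/k+\sqrt\alpha)\big\rceil.$$
Since $2n/s\le(n/k)\alpha\le(B/s)^3$, it has $D=O(1)$. Cut each cell into as few pieces of size at most $\alpha$ as possible, and query the pieces. All results are exact, so Lemma 1 with $\gamma=0$ gives $U=\emptyset$. The number of pieces is at most $D(B+n/\alpha)=O(n/\alpha+k/\sqrt\alpha)$, and $k/\sqrt\alpha$ is absorbed by the first term.

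If $k\ge n^\varepsilon$, then $\lambda=O(1)$. Since $n/\alpha\ge r$, the bound then matches Theorem 2. ∎

**The last column of Table 1.** Let $k\le n^{1-\varepsilon}$. In Theorem 2 the first term is then $\Omega(k\nu)$, and $\log(2n/\alpha)/\log(2r)=\Omega(\nu)$.

- If $\alpha\ge\sqrt{k\log k}$, then $r^2\lambda\le k\nu$. This gives the first row.
- If $k^2\le n\alpha$, then $r^2\nu=O(n/\alpha)$. This is immediate for $\nu\le4$, and otherwise $k^2\nu\le\sqrt n\log n$. The second and third rows follow.
- If $k^2>n\alpha$, use Theorem 3. Its first term is $O(k)$ for $\alpha\ge n^{\varepsilon/2}$, and $O(k\log n)=O(n/\alpha)$ otherwise. This gives the last row.

## 8 Discussion of results and open directions

Three gaps in the number of queries remain.

1. When $n$ is superpolynomial in $k$ and the cap is small, our bounds differ by a factor of $O(\min\{\nu,\log k\})$. At $\alpha=1$ this is the classical gap for superimposed codes.
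2. When $n/\alpha$ is the dominant term, the optimum is known but our explicit bound keeps a polylogarithmic factor. For $k\le n^{1-\varepsilon}$, an explicit version of the family with $D=O(1)$ from Section 7 would remove it.
3. For $k=n^{1-o(1)}$, the tight bound of Theorem 3 is in general only existential. For small caps in this range we do not improve the explicit bound of [KP21].

Our improvement concerns the number of queries. The constants in the sieve are large. For large caps, the construction of [KP21] also places each element in fewer queries and decodes in nearly linear time. It would be interesting to obtain these two properties together with the optimal length.
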